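# Paraconvex sets without best approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Penot proved that best approximations to paraconvex sets exist locally in a superreflexive space endowed with a suitable equivalent norm. We show that, in contrast with the convex case, the norm cannot be arbitrary. We construct a norm on $\ell_2$, arbitrarily close to the usual one and with modulus of smoothness of power type 2, and a closed set $E$ whose distance function is 2-paraconvex on a neighborhood $U$ of a boundary point of $E$. Nevertheless, the points without a best approximation in $E$ are dense in $U\setminus E$. In a variant, the sets of best approximations along a segment ending on $E$ are homeomorphic to a prescribed Polish space. The norms we construct are not strictly convex.

2020 *Mathematics Subject Classification*: 49J52, 41A65, 46B20.

*Key words and phrases*: best approximation, distance function, Kadec–Klee property, marginal function, paraconvex set, projection.

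**1. Introduction.** A nonempty closed convex subset of a reflexive Banach space contains a best approximation of every point, whichever equivalent norm is used. Several classes of nonconvex sets retain this existence property for nearby points, provided the norm is good enough. In Hilbert spaces this is true of proximally smooth and prox-regular sets [6], [19]. The Banach space theories of [2], [3] rely on uniform convexity, and the results of [9] for general gauges on a Hilbert space impose compatibility conditions on the set and the gauge.

Ngai and Penot [17] studied a notion which involves only the distance function $d_E(w):=\inf_{e\in E}\|w-e\|$.

DEFINITION 1 ([17]). Let $p\in\,]1,2]$. A real function $f$ is *$p$-paraconvex* on a convex set $U$ if, for some $c>0$,

$$f(\theta x+(1-\theta)y)\le \theta f(x)+(1-\theta)f(y)+c\,\theta(1-\theta)\|x-y\|^p \tag{1}$$

whenever $x,y\in U$ and $\theta\in[0,1]$. It is $p$-paraconvex *around* $\bar x$ if this holds on some ball centered at $\bar x$. A set $E$ is *$p$-paraconvex around* $\bar x\in E$ if $d_E$ is.

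Theorem 30 of [17] relates paraconvexity of $d_E$ to the existence and Hölder continuity of the metric projection in a superreflexive space, after a suitable renorming. Uniqueness plainly depends on the norm. For existence, the arguments of [17] need only reflexivity and the Kadec–Klee property (Lemma 2(a) below), and for convex sets the latter is superfluous. Since paraconvexity of $d_E$ already expresses a compatibility between the set and the norm, one may hope to dispense with the Kadec–Klee property here too.

We show that this is impossible, even when $p=2$ and the norm is 2-uniformly smooth and almost Hilbertian. In Theorem 10, $d_E$ is 2-paraconvex on a neighborhood $U$ of a boundary point of $E$ and has a locally Lipschitzian derivative on $U\setminus E$. Yet no point of $U\setminus E$ lying in a certain dense linear subspace has a best approximation. In Theorem 9, under the same regularity, the set of best approximations is a copy of any given Polish space, at points arbitrarily close to $E$.

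The closest earlier result we know of is Konyagin's converse [13] to Lau's theorem [15]. If a space is not both reflexive and Kadec–Klee, it contains a closed set $E$ and a nonempty open set $U$, disjoint from $E$, no point of which has a best approximation in $E$. In the version of Borwein and Fitzpatrick [4], $d_E$ is even affine on $U$. That statement gives no control of $d_E$ between $U$ and $E$, so it does not produce a paraconvex set. Here $d_E$ must remain regular all the way down to $E$, with a single constant in (1).

Our examples also give a $C^{1,1}_{\rm loc}$ solution of an eikonal equation and a point through which no characteristic passes (Corollary 11). For the role of characteristics in finite dimensions see [5], and for differentiable solutions in Banach spaces see [16].

The set $E$ is the epigraph of a 2-paraconvex function $g$. This function satisfies $\inf_{z\in K}g(x+tz)=g(x)$ for a weakly compact convex set $K$ and all small $x$ and $t>0$, but the infimum need not be attained. The set $K$ is generated by the Dirac measures on a bounded set $M$. In Sections 3 and 4 we force almost optimal measures to concentrate near single points of sets $M_1\supset M_2\supset\cdots$ whose intersection is prescribed. In Section 5 we turn $K$ into a face of the unit ball.

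Three ingredients are adapted from other contexts. The sets $M_n$ are modeled on the iterated images of Kakutani's fixed-point-free map [10]. Lemma 4 is a uniform form of Ditkin's condition from harmonic analysis, expressed through factorization norms (see [18]). The change of quadratic form in Proposition 5 imitates one step of Eldan's stochastic localization [7].

**2. Preliminaries.** All spaces are real. Hilbert norms are denoted by $|\cdot|$ and scalar products by $(\cdot\,|\,\cdot)$. The closed unit ball of a Hilbert space $Z$ is $\overline B_Z$, and tensor products are Hilbertian. For a Hilbert norm and $p=2$, relation (1) means that $f+c|\cdot|^2$ is convex on $U$.

For a subset $E$ of a Banach space $(X,\|\cdot\|)$ we put
$$P_E(w):=\{e\in E:\|w-e\|=d_E(w)\}.$$
The norm is *2-uniformly smooth* if there is $k>0$ such that $\|x+h\|+\|x-h\|\le 2+k\|h\|^2$ whenever $\|x\|=1$. It has the *Kadec–Klee property* if weak and norm convergence of sequences agree on the unit sphere.

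We collect the known facts about distance functions that we need.

LEMMA 2. *Let $E$ be a nonempty closed subset of a reflexive space $X$, let $w\notin E$, and let $d_E$ be $p$-paraconvex around $w$ for some $p\in\,]1,2]$.*

(a) *If the norm has the Kadec–Klee property, then $P_E(w)\ne\emptyset$.*

(b) *If $p=2$ and the norm is 2-uniformly smooth and equivalent to a Hilbert norm, then near $w$ the function $d_E$ has a Lipschitzian Fréchet derivative of norm one.*

*Proof.* By [17, Cor. 9], the Fréchet subdifferential of $d_E$ at $w$ equals the Clarke subdifferential, so it is nonempty. By [17, Lemma 6], its elements have norm one, and its nonemptiness gives (a); see also [4], [8]. Under the assumptions of (b), $-d_E$ is 2-paraconvex around $w$ by [17, Cor. 13]. A continuous function $f$ on a ball of a Hilbert space such that $f$ and $-f$ are 2-paraconvex has a locally Lipschitzian derivative [14]. ■

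**3. Nested sets and an algebra of functions.** Fix a Polish space $S$, possibly empty, and let $B:=\overline B_{\ell_2}$. The space $S$ is homeomorphic to a closed subset of $\mathbb R^{\mathbb N}$ [11, Thm. 4.17], and $\mathbb R^{\mathbb N}$, $\ell_2$ and $B$ are homeomorphic [1], [12]. We therefore assume that $S$ is a closed subset of $B$.

There are functions $\rho_k(\beta)=p_k(|\beta-\beta_k|^2)$, $k\ge1$, with $p_k$ a polynomial and $\beta_k\in B$, such that

$$|\rho_k|\le1\ \text{ on }B,\qquad |\rho_k|\le4^{-k}\ \text{ on }S,\qquad \limsup_k\rho_k\ge\tfrac12\ \text{ on }B\setminus S. \tag{2}$$

If $S=B$, take $\rho_k=0$. Otherwise cover $B\setminus S$ by balls with centers $\beta_k\in B$ and radii $r_k\le1$ whose doubles miss $S$, listing each ball infinitely often. By the Weierstrass theorem, choose $p_k$ with $|p_k|\le1$ on $[0,4]$, $p_k\ge1/2$ on $[0,r_k^2]$ and $|p_k|\le4^{-k}$ on $[4r_k^2,4]$.

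Let $H:=\ell_2\times\ell_2$ and $M:=B\times B$. Write points of $H$ as $a=(\alpha,\beta)$, and let $(e_k)$ be the canonical basis of the first factor. For $a\in M$ put

$$\pi_k(a):=\rho_k(\beta)\Big(1-\sum_{j>k}\alpha_j^2\Big),\qquad \Phi_n(a):=a-\sum_{k\le n}\pi_k(a)e_k,$$

and define

$$M_n:=\{a\in M:\alpha_k=\pi_k(a)\text{ for }k\le n\},\qquad D_n:=\{a\in M:\alpha_k=0\text{ for }k\le n\}.$$

The sets $M_n$ are closed and decreasing, with $M_0=M$. The sets $D_n$ are convex.

LEMMA 3. *The map $\Phi_n$ is a bijection from $M_n$ onto $D_n$, and $M_\infty:=\bigcap_nM_n$ is homeomorphic to $S$.*

*Proof.* On $M_n$, the map $\Phi_n$ replaces $\alpha_1,\dots,\alpha_n$ by zeros. Conversely, given the other coordinates, the equations of $M_n$ determine $\alpha_n,\dots,\alpha_1$ successively. The resulting point belongs to $M$, because $r+(1-r)^2\le1$ for $r\in[0,1]$.

If $a\in M_\infty$, then $\alpha_k\to0$ forces $\rho_k(\beta)\to0$, so $\beta\in S$ by (2). For $\beta\in S$, the map $\alpha\mapsto(\pi_k(\alpha,\beta))_k$ sends $B$ into $B$, has Lipschitz constant at most $2/\sqrt{15}<1$, and depends continuously on $\beta\in S$. It thus has a unique fixed point, which is continuous in $\beta$. Hence $(\alpha,\beta)\mapsto\beta$ is a homeomorphism from $M_\infty$ onto $S$. ■

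For $a\in M$ let

$$\iota(a):=\tfrac14(a,|\alpha|^2,|\beta|^2)\in H\times\mathbb R^2,\qquad \sigma_0(a):=(\iota(a)^{\otimes k})_{k\ge0}.$$

Since $|\iota|\le1/2$, the map $\sigma_0$ is continuous with values in the Hilbert sum of the tensor powers of $H\times\mathbb R^2$, and $|\sigma_0|^2\le4/3$.

Let $\mathcal A$ be the set of functions on $M$ of the form

$$f(a)=\sum_{k\ge0}(\xi_k\,|\,\iota(a)^{\otimes k}),\qquad \sum_k|\xi_k|<\infty,$$

and let $\|f\|_{\mathcal A}$ be the infimum of $\sum_k|\xi_k|$ over such representations. As $|\xi\otimes\xi'|=|\xi|\,|\xi'|$, this is a unital Banach algebra under pointwise multiplication. It contains $|\alpha|^2$, $|\beta|^2$ and the continuous linear forms, hence also the functions $\pi_k$ and $|\cdot-m|^2$. The latter are bounded in $\mathcal A$ for $m\in M$.

For $\xi\in H$ and a symmetric operator $Q$ of finite rank on $H$, the functions $a\mapsto(\xi|a)$ and $a\mapsto(Qa|a)$ have norms at most $4|\xi|$ and $16\|Q\|_{\rm HS}$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Expanding $\Phi_n$, we get a constant $c$, depending on $n$, such that for $b\in D_n$,

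$$\begin{gathered}\|(\xi\,|\,\Phi_n-b)\|_{\mathcal A}\le c|\xi|,\qquad \big\||\Phi_n-b|^2\big\|_{\mathcal A}\le c,\\ \|(Q(\Phi_n-b)\,|\,\Phi_n-b)\|_{\mathcal A}\le c\|Q\|_{\rm HS}.\end{gathered} \tag{3}$$

Let $\mathcal M$ be the linear span of the Dirac measures $\delta_a$, $a\in M$. For $x\in\mathcal M$ and a scalar or vector function $u$ on $M$ we write $\langle x,u\rangle:=\int u\,dx$. Then

$$|\langle x,f\rangle|\le\|f\|_{\mathcal A}\,|\langle x,\sigma_0\rangle|\qquad(f\in\mathcal A). \tag{4}$$

The next lemma says that a function vanishing at $m$ becomes small, in a Hilbertian sense, when multiplied by a narrow Gaussian centered at $m$.

LEMMA 4. *Given $n\ge1$ and $\eta>0$, there are $\lambda\ge1$, a Hilbert space $Z$ and a continuous map $\sigma:M\to\overline B_Z$ such that*

$$\big|\big\langle x,\varphi\,e^{-\lambda|\Phi_n-\Phi_n(m)|^2}\big\rangle\big|\le\eta\,\|\varphi\|_{\mathcal A}\,|\langle x,\sigma\rangle|$$

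*for all $x\in\mathcal M$, $m\in M$ and $\varphi\in\mathcal A$ with $\varphi(m)=0$.*

*Proof.* Write $\Phi:=\Phi_n$. For a map $\kappa$ from $M\times M$ to a Hilbert space $Y$, consider the factorizations $\kappa(m,a)=T(m)\sigma(a)$, where $Z$ is a Hilbert space and $T:M\to L(Z,Y)$, $\sigma:M\to Z$ are bounded and norm continuous. Let $\gamma(\kappa)$ be the infimum of $\sup\|T\|\cdot\sup|\sigma|$ over them.

The functional $\gamma$ is countably subadditive. To see this, rescale each factorization so that its two suprema are equal, and take the Hilbert sum of the spaces $Z$.

For a bounded continuous map $u:M\to Y$ put

$$u_\lambda(m,a):=(u(a)-u(m))\,e^{-\lambda|\Phi(a)-\Phi(m)|^2}.$$

Call $u$ *tame* if $\gamma(u_\lambda)\to0$ as $\lambda\to\infty$. Sums and continuous affine images of tame maps are tame. We shall prove that $\sigma_0$ is tame.

First, $\Phi$ is tame. The smooth map

$$\Theta(b):=e^{-\lambda|b|^2}\big((2\lambda)^{k/2}(k!)^{-1/2}\,b^{\otimes k}\big)_{k\ge0}\qquad(b\in H)$$

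satisfies $(\Theta(b)|\Theta(b'))=e^{-\lambda|b-b'|^2}$. Differentiation gives

$$D\Theta(b)^*\Theta(b')=2\lambda(b'-b)e^{-\lambda|b-b'|^2},\qquad D\Theta(b)^*D\Theta(b)=2\lambda I.$$

Taking $T(m):=(2\lambda)^{-1}D\Theta(\Phi(m))^*$ and $\sigma:=\Theta\circ\Phi$, we obtain $\gamma(\Phi_\lambda)\le(2\lambda)^{-1/2}$.

Next, let $u_\lambda(m,a)=T(m)\sigma(a)$ and $u'_\lambda(m,a)=T'(m)\sigma'(a)$. Then

$$(u\otimes u')_\lambda(m,a)=(T(m)\otimes I)(\sigma(a)\otimes u'(a))+u(m)\otimes T'(m)\sigma'(a),$$

so that

$$\gamma((u\otimes u')_\lambda)\le\gamma(u_\lambda)\sup|u'|+\gamma(u'_\lambda)\sup|u|. \tag{5}$$

If $u$ and $u'$ take values in the same space, the same bound holds for their scalar product. Indeed, $u_\lambda(m,a)=-u_\lambda(a,m)=-T(a)\sigma(m)$, whence

$$(u|u')_\lambda(m,a)=-(\sigma(m)\,|\,T(a)^*u'(a))+(T'(m)^*u(m)\,|\,\sigma'(a)).$$

Thus tensor products and scalar products preserve tameness.

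Let $a^{(k)}$ be the point $a$ with $\alpha_1,\dots,\alpha_k$ replaced by zeros. The map $a\mapsto a^{(n)}$ is a linear image of $\Phi$, so it is tame. Suppose $a\mapsto a^{(k)}$ is tame for some $1\le k\le n$. Then $\pi_k$ is tame, since it is built from $a^{(k)}$ by the preceding operations. So is

$$a\mapsto a^{(k-1)}=a^{(k)}+\big((\Phi(a)|e_k)+\pi_k(a)\big)e_k.$$

By downward induction the identity map is tame, and hence so is $\iota$. By (5),

$$\gamma((\sigma_0)_\lambda)\le\sum_{k\ge1}k2^{1-k}\gamma(\iota_\lambda)=4\gamma(\iota_\lambda)\to0.$$

For large $\lambda$ we can therefore write $(\sigma_0)_\lambda(m,a)=T(m)\sigma(a)$ with $\|T\|\le\eta$ and $|\sigma|\le1$. If $\xi=(\xi_k)$ represents $\varphi$ and $\varphi(m)=0$, then

$$\varphi(a)e^{-\lambda|\Phi(a)-\Phi(m)|^2}=(T(m)^*\xi\,|\,\sigma(a)).$$

Integrate against $x$, use $|\xi|\le\sum_k|\xi_k|$, and take the infimum over $\xi$. ■

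**4. A sequence of paraconvex marginal functions.** We construct inductively sets $\mathcal F_n(m)\subset\mathcal A$, for $m\in M_n$. The elements of $\mathcal F_n(m)$ will be nonnegative and will vanish at $m$, and $\bigcup_m\mathcal F_n(m)$ will be bounded in $\mathcal A$ for each $n$.

Start with $\mathcal F_0(m):=\{0\}$. For $n\ge1$ and $m\in M_n$ let

$$\mathcal G_n(m):=5\mathcal F_{n-1}(m)\cup\{n|\cdot-m|^2\}.$$

These sets are bounded uniformly in $m$. So Lemma 4 provides $\lambda=\lambda_n\ge1$ and a continuous Hilbert-valued map $\sigma_n$, with $|\sigma_n|\le1$, such that every element $\chi$ of

$$\mathcal X_n:=\big\{\varphi\,e^{-\lambda|\Phi_n-\Phi_n(m)|^2}:m\in M_n,\ \varphi\in\mathcal G_n(m)\big\}$$

satisfies

$$|\langle x,\chi\rangle|\le2^{-n-2}|\langle x,\sigma_n\rangle|\qquad(x\in\mathcal M). \tag{6}$$

The functions in $\mathcal X_n$ are nonnegative, and they are bounded in $\mathcal A$ by (3).

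Let $I_n$ be the set of triples $i=(\chi,Q,\tau)$, where $\chi\in\mathcal X_n$, the operator $Q$ is symmetric and of finite rank on $H$, and

$$0\le Q\le\lambda I,\qquad 0\le\tau\le e^{-\operatorname{tr}Q/(2\lambda)}.$$

For $i\in I_n$ and $b\in D_n$ define elements of $\mathcal A$ by

$$q_{Q,b}:=((\lambda I-Q)(\Phi_n-b)\,|\,\Phi_n-b),\qquad F_{i,b}:=\tau\chi\,e^{q_{Q,b}},\qquad f_{i,b}:=F_{i,b}-\tau\chi.$$

Since $\|Q\|_{\rm HS}^2\le\lambda\operatorname{tr}Q$, relation (3) gives a constant $c$, depending on $n$, with

$$\sup_{i,b}\|F_{i,b}\|_{\mathcal A}\le c\,\sup_{s\ge0}\exp\Big(c\sqrt s-\frac s{2\lambda}\Big)<\infty. \tag{7}$$

Moreover $f_{i,b}\ge0$, and $f_{i,b}(m)=0$ if $\Phi_n(m)=b$. The sets
$$\mathcal F_n(m):=\{f_{i,\Phi_n(m)}:i\in I_n\}$$
thus have the required properties, and the induction is complete.

Let $V$ be the Hausdorff completion of $\mathcal M$ for the Hilbertian seminorm

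$$|x|^2:=\sum_{n\ge0}4^{-n}|\langle x,\sigma_n\rangle|^2.$$

The map $a\mapsto\delta_a$ is continuous from $M$ to $2\overline B_V$, so $V$ is separable. By (4), each $f\in\mathcal A$ defines a linear form $\langle\cdot,f\rangle$ on $V$ of norm at most $\|f\|_{\mathcal A}$. In particular $V$ is infinite-dimensional. By (6),

$$|\langle x,\chi\rangle|\le1\qquad(x\in4\overline B_V,\ \chi\in\mathcal X_n). \tag{8}$$

Let $K_0\subset2\overline B_V$ be the closed convex hull of $\{\delta_a:a\in M\}$. Every $z\in K_0$ satisfies $\langle z,1\rangle=1$, and $\langle z,f\rangle\ge0$ for nonnegative $f\in\mathcal A$.

For $x\in V$ and $b\in D_n$ set

$$\Lambda_n(x,b):=\sup_{i=(\chi,Q,\tau)\in I_n}\big(\langle x,f_{i,b}\rangle-\tau\big)+\tfrac12|b|^2,\qquad g_n(x):=\inf_{b\in D_n}\Lambda_n(x,b).$$

An infimum of convex functions usually has concave kinks. The set $I_n$ has been chosen so that $g_n$ has none on $4\overline B_V$.

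PROPOSITION 5. *For every $n\ge1$ the following assertions hold.*

(a) *The function $g_n$ is Lipschitzian on $V$ and 2-paraconvex on $4\overline B_V$.*

(b) *For $x\in V$, $b\in D_n$, $z\in K_0$ and $t\ge0$, one has $\Lambda_n(x+tz,b)\ge\Lambda_n(x,b)$. Equality holds if $z=\delta_m$ and $b=\Phi_n(m)$ with $m\in M_n$. Also $\Lambda_n(0,b)\le1$.*

(c) *For $|x|\le4$ and $m\in M_n$,*
$$\Lambda_n(x,\Phi_n(m))\ge n\langle x,|\cdot-m|^2\rangle-2,\qquad g_{n+1}(x)\ge5g_n(x)-7.$$

*Proof.* (a) The letter $c$ denotes constants depending only on $n$. By (7), the functions $\Lambda_n(\cdot,b)$ have a common Lipschitz constant, so $g_n$ is Lipschitzian. By (3), $\|q_{Q,b}-q_{Q,b'}\|_{\mathcal A}\le c|b-b'|$. Together with (7), this shows that $\Lambda_n$ is jointly continuous.

Suppose $x\pm y\in4\overline B_V$, $b\pm h\in D_n$ and $2\lambda|h|^2\le1$. Given $i=(\chi,Q,\tau)\in I_n$, put

$$A:=\lambda I-Q,\qquad\kappa:=(Ah|h),\qquad Q':=Q+2(Ah|\cdot)Ah,\qquad\tau':=\tau e^{-\kappa}.$$

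For $\xi\in H$ we have $2(Ah|\xi)^2\le2\kappa(A\xi|\xi)\le(A\xi|\xi)$, so $0\le Q'\le\lambda I$. Furthermore,

$$\operatorname{tr}Q'=\operatorname{tr}Q+2|Ah|^2\le\operatorname{tr}Q+2\lambda\kappa.$$

Hence $i':=(\chi,Q',\tau')$ belongs to $I_n$.

Let $\ell:=2(Ah\,|\,\Phi_n-b)$, so that $\|\ell\|_{\mathcal A}\le c|h|$. Direct expansion gives

$$q_{Q',b\pm h}=q_{Q,b}\mp\ell+\kappa-2\big(\tfrac12\ell\mp\kappa\big)^2.$$

Therefore

$$F_{i',b\pm h}=F_{i,b}\exp\big(\mp\ell-\tfrac12\ell^2\pm2\kappa\ell-2\kappa^2\big)=F_{i,b}\,(1\mp\ell+r_\pm).$$

The terms of order two cancel in the exponential series, so $\|r_\pm\|_{\mathcal A}\le c|h|^3$.

Write

$$L_{i,b}(x):=\langle x,f_{i,b}\rangle-\tau=\langle x,F_{i,b}\rangle-\tau(1+\langle x,\chi\rangle).$$

We have $\tau'\le\tau$, and $1+\langle x,\chi\rangle\ge0$ by (8). Using (7), we get

$$\begin{aligned}L_{i',b+h}(x+y)+L_{i',b-h}(x-y)&\ge2\langle x,F_{i,b}\rangle-2\langle y,\ell F_{i,b}\rangle-c|h|^3-2\tau'(1+\langle x,\chi\rangle)\\&\ge2L_{i,b}(x)-c|y|\,|h|-c|h|^3.\end{aligned}$$

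Taking the supremum over $i$ yields

$$\Lambda_n(x+y,b+h)+\Lambda_n(x-y,b-h)-2\Lambda_n(x,b)\ge|h|^2-c|y|\,|h|-c|h|^3.$$

If also $c|h|\le1/2$, the right-hand side is at least $-c^2|y|^2/2$. Thus the continuous function $\Lambda_n(x,b)+c^2|x|^2/4$ satisfies the midpoint inequality on all sufficiently short segments of $4\overline B_V\times D_n$, and so it is convex there. Minimization over the convex set $D_n$ shows that $g_n+c^2|\cdot|^2/4$ is convex on $4\overline B_V$.

(b) This follows from $f_{i,b}\ge0$, $f_{i,\Phi_n(m)}(m)=0$ and $|b|^2\le2$.

(c) Given $\varphi\in\mathcal G_n(m)$, let $\chi:=\varphi e^{-\lambda|\Phi_n-\Phi_n(m)|^2}$ and $i:=(\chi,0,1)$. Then $f_{i,\Phi_n(m)}=\varphi-\chi$, so (8) gives

$$\Lambda_n(x,\Phi_n(m))\ge\langle x,\varphi\rangle-2.$$

This contains the first inequality. Applied with $n+1$ in place of $n$, it shows that for $m\in M_{n+1}$,

$$\Lambda_{n+1}(x,\Phi_{n+1}(m))\ge5\sup_{f\in\mathcal F_n(m)}\langle x,f\rangle-2\ge5\big(\Lambda_n(x,\Phi_n(m))-1\big)-2.$$

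The second inequality follows by Lemma 3. ■

We now combine the functions $g_n$.

THEOREM 6. *With $V$ and $K_0$ as above, there is a 1-Lipschitzian function $g:V\to\mathbb R_+$ such that $g(0)=0$ and:*

(a) *$g+\frac14|\cdot|^2$ is convex on $4\overline B_V$;*

(b) *$\inf_{z\in K_0}g(x+tz)=g(x)$ whenever $|x|\le2$ and $t\in[0,1]$;*

(c) *for every $t\in\,]0,1]$, the set $\{z\in K_0:g(tz)=0\}$ equals $\{\delta_m:m\in M_\infty\}$ and is homeomorphic to $S$.*

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be nondecreasing and of class $C^2$, with $\psi^{-1}(0)=\,]-\infty,2]$ and $\psi=1$ on $[3,\infty[$. The function $\psi$ is Lipschitzian and 2-paraconvex. As it is also nondecreasing, Proposition 5(a) implies that $\psi\circ g_n$ is Lipschitzian on $V$ and 2-paraconvex on $4\overline B_V$. For sufficiently small $c_n\in\,]0,2^{-n}]$, the function

$$g:=\sum_{n\ge1}c_n\,\psi\circ g_n$$

is therefore 1-Lipschitzian and satisfies (a). Since $g_n(0)\le1$, we have $g(0)=0$.

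(b) Proposition 5(b) gives $g(x+tz)\ge g(x)$. For the reverse inequality fix $N\ge1$ and $\eta>0$. If $g_n(x)\ge3$ for all $n\le N$, then $g(x+tz)\le g(x)+2^{-N}$ for every $z\in K_0$.

Otherwise let $n\le N$ be the largest index with $g_n(x)<3$. Choose $m\in M_n$ with

$$\Lambda_n(x,\Phi_n(m))<\min(3,g_n(x)+\eta),$$

and put $x':=x+t\delta_m\in4\overline B_V$. By Proposition 5(b), $g_n(x')<\min(3,g_n(x)+\eta)$. Repeated use of Proposition 5(c) gives $g_k(x')<2$ for $k<n$, so these indices contribute nothing to $g(x')$. For $n<k\le N$ we have $\psi(g_k(x'))\le1=\psi(g_k(x))$. Consequently,

$$g(x')\le g(x)+\eta\sup\psi'+2^{-N}.$$

Since $N$ and $\eta$ are arbitrary, (b) follows.

(c) If $m\in M_\infty$, then $g_n(t\delta_m)\le\Lambda_n(0,\Phi_n(m))\le1$ for all $n$, so $g(t\delta_m)=0$.

Conversely, let $z\in K_0$ and $g(tz)=0$. Then $g_n(tz)\le2$ for every $n$, and Proposition 5(c) provides $m_n\in M_n$ with

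$$\langle z,|\cdot-m_n|^2\rangle\le\frac5{nt}.$$

Applying $z$ to the inequality $|m_n-m_k|^2\le2|\cdot-m_n|^2+2|\cdot-m_k|^2$, we see that $(m_n)$ is a Cauchy sequence. Its limit $m$ belongs to $M_\infty$, and $\langle z,|\cdot-m|^2\rangle=0$.

Write $z$ as a limit in $V$ of finitely supported probability measures $\mu_j$. Then $\int|a-m|^2\,d\mu_j(a)\to0$. Since $a\mapsto\delta_a$ is bounded and continuous, $\mu_j\to\delta_m$ in $V$. Thus $z=\delta_m$.

Finally, for some constant $c$,
$$|m'-m|^2=\langle\delta_{m'}-\delta_m,|\cdot-m|^2\rangle\le c\,|\delta_{m'}-\delta_m|\qquad(m,m'\in M).$$
So $m\mapsto\delta_m$ is a homeomorphism onto its image, and Lemma 3 applies. ■

**5. From paraconvex functions to paraconvex sets.** Let $\varepsilon\in\,]0,1[$, let $W$ be a Hilbert space, and let $K\subset\varepsilon\overline B_W$ be nonempty, closed and convex. Let $f:W\to\mathbb R_+$ be 1-Lipschitzian with $f(0)=0$. We assume:

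(H₁) $f+\frac14|\cdot|^2$ is convex on $2\overline B_W$;

(H₂) $\inf_{z\in K}f(y+tz)=f(y)$ whenever $|y|\le2$ and $t\in[0,1]$.

In the Hilbert space $X:=W\times\mathbb R$ consider the symmetric, convex, weakly compact set

$$C:=\operatorname{conv}\big((K\times\{\varepsilon\})\cup((-K)\times\{-\varepsilon\})\big).$$

Let $\|\cdot\|$ be the norm whose closed unit ball is $\overline B_X+C$. From now on, $d_E$ and $P_E$ refer to this norm.

LEMMA 7. *The norm $\|\cdot\|$ is 2-uniformly smooth, and $\|\cdot\|\le|\cdot|\le(1+2\varepsilon)\|\cdot\|$. The maximum of the last coordinate on its unit ball is $1+\varepsilon$, and it is attained exactly on $K\times\{1+\varepsilon\}$.*

*Proof.* Only smoothness needs an argument. Let $\|x\|=1$, write $x=b+c$ with $b\in\overline B_X$ and $c\in C$, and let $x^*$ be a norming functional of $x$. It attains its maximum over $\overline B_X$ at $b$, so $|b|=1$ and $\ker x^*=b^\perp$. For $h_0\in\ker x^*$ we have $|b+h_0|\le1+|h_0|^2/2$, and hence $\|x+h_0\|\le1+|h_0|^2/2$.

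If $\|h\|\le1/2$, write $h=sx+h_0$ with $s:=x^*(h)$. Then $|h_0|\le6\|h\|$ and

$$\|x+h\|=(1+s)\Big\|x+\frac{h_0}{1+s}\Big\|\le1+s+36\|h\|^2.$$

Add the corresponding inequality for $-h$. For $\|h\|>1/2$ the triangle inequality suffices. ■

Put
$$G(y,s):=f(y)-s,\qquad E:=\{G\le0\},\qquad U:=\{w\in X:|w|<1\}.$$
Thus $E$ is the epigraph of $f$, the origin is a boundary point of $E$, and $d_E<1$ on $U$.

Every $c\in C$ can be written as $c=(z,\varepsilon)-\theta(z+z',2\varepsilon)$ with $z,z'\in K$ and $\theta\in[0,1]$. Since $f$ is 1-Lipschitzian and $|z+z'|\le2\varepsilon$,

$$G(x+tc)\ge G(x+t(z,\varepsilon))\qquad(x\in X,\ t\ge0). \tag{9}$$

Together with (H₂), this gives

$$\inf_{\|v\|\le t}G(w+v)=\inf_{|v|\le t}G(w+v)-\varepsilon t\qquad(w\in U,\ t\in[0,1]). \tag{10}$$

As $G$ is Lipschitzian, the left-hand side is nonpositive for $t=d_E(w)$. Therefore

$$\inf_{|v|\le d_E(w)}G(w+v)\le\varepsilon\,d_E(w)\qquad(w\in U). \tag{11}$$

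PROPOSITION 8. *Under (H₁) and (H₂), the function $d_E+|\cdot|^2$ is convex on $U$. On $U\setminus E$, the function $d_E$ has a locally Lipschitzian Fréchet derivative, and $\|d_E'\|_*=1$.*

*Proof.* Let $w_1,w_2\in U$, $t_j:=d_E(w_j)$ and $\eta>0$. By (11) there are $v_j$ with $|v_j|\le t_j$ and $G(w_j+v_j)\le\varepsilon t_j+\eta$. Given $\theta\in[0,1]$, let

$$(w,t,v):=\theta(w_1,t_1,v_1)+(1-\theta)(w_2,t_2,v_2),\qquad\mu:=\theta(1-\theta),\qquad r:=t-|v|\ge0.$$

The Hilbert space identity for convex combinations gives

$$|v|^2\le t^2+\mu(t_1-t_2)^2-\mu|v_1-v_2|^2.$$

Since $|t_1-t_2|\le|w_1-w_2|$ and $t^2-|v|^2\le2r$, we obtain

$$\mu|v_1-v_2|^2\le\mu|w_1-w_2|^2+2r.$$

By (H₁),

$$G(w+v)\le\varepsilon t+\eta+\frac\mu2\big(|w_1-w_2|^2+|v_1-v_2|^2\big)\le\varepsilon t+\eta+\mu|w_1-w_2|^2+r.$$

Replacing $v$ by $v+(0,r)$ keeps its Hilbert norm at most $t$ and lowers $G$ by $r$. Letting $\eta\to0$ and using (10), we get

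$$\inf_{\|v'\|\le t}G(w+v')\le\mu|w_1-w_2|^2.$$

A vertical displacement shows that $d_E\le\max(G,0)$ on $X$. Hence $d_E(w)\le t+\mu|w_1-w_2|^2$, which is the first assertion. The second follows from Lemmas 2(b) and 7. ■

**6. Paraconvex sets and their best approximations.** We can now show that paraconvexity, even for a 2-uniformly smooth norm, places no restriction on the topological type of $P_E(w)$ beyond its being Polish.

THEOREM 9. *Let $S$ be a Polish space, possibly empty, and let $\varepsilon\in\,]0,1[$. Let $U$ be the open unit ball of $(\ell_2,|\cdot|)$. There are a norm $\|\cdot\|$ on $\ell_2$, a closed set $E$ with $0$ on its boundary, and a vector $\bar w$ with $|\bar w|<2$ such that:*

(a) *$\|\cdot\|$ is 2-uniformly smooth and $\|\cdot\|\le|\cdot|\le(1+2\varepsilon)\|\cdot\|$;*

(b) *the distance function $d_E$ associated with $\|\cdot\|$ is 2-paraconvex on $U$ and has a locally Lipschitzian Fréchet derivative on $U\setminus E$;*

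(c) *for every $t\in\,]0,1/2]$, one has $d_E(t\bar w)=t$, and $P_E(t\bar w)$ is homeomorphic to $S$.*

*Proof.* Apply Section 5 with $W:=V$, $f:=g$ and $K:=(\varepsilon/2)K_0$. Conditions (H₁) and (H₂) hold by Theorem 6. The Hilbert space $X$ is separable and infinite-dimensional, so we identify it with $\ell_2$. Lemma 7 and Proposition 8 give (a) and (b).

Let $\bar w:=(0,-1-\varepsilon)$. Since $E\subset W\times\mathbb R_+$, Lemma 7 shows that $d_E(t\bar w)\ge t$. It also shows that the closed $\|\cdot\|$-ball with center $t\bar w$ and radius $t$ meets $W\times\mathbb R_+$ exactly in $tK\times\{0\}$. On this set the infimum of $G$ is $g(0)=0$, by (H₂). Thus $d_E(t\bar w)=t$ and

$$P_E(t\bar w)=\{(tz,0):z\in K,\ g(tz)=0\}.$$

Theorem 6(c) completes the proof. ■

For $S=\emptyset$ we obtain a set which is 2-paraconvex around $0$, although points arbitrarily close to $0$ have no best approximation in it. The exceptional points can be made dense.

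THEOREM 10. *For every $\varepsilon\in\,]0,1[$ there are a norm on $\ell_2$ and a closed set $E$, with $0$ on its boundary, which satisfy* (a) *and* (b) *of Theorem 9 and have the following property. For some dense linear subspace $L$ of $\ell_2$,*

$$P_E(w)=\emptyset\qquad\text{for all }w\in(L\cap U)\setminus E.$$

*Proof.* Take $V$, $K_0$ and $g$ corresponding to $S=\emptyset$. For $t\in\,]0,1]$, the function $g$ is then positive on $tK_0$, with infimum $0$. Let $W$ be the Hilbert sum of countably many copies of $V$, and put

$$f(y):=\sum_{j\ge1}2^{-j}g(y_j),\qquad K:=\prod_{j\ge1}\varepsilon2^{-j-1}K_0.$$

The assumptions of Section 5 follow from Theorem 6 coordinate by coordinate. So (a) and (b) hold. Let $L$ consist of the points $(y,s)$ such that $y_j=0$ for all but finitely many $j$.

Let $w=(y,s)\in(L\cap U)\setminus E$, let $t:=d_E(w)\in\,]0,1[$, and choose $j$ with $y_j=0$. Suppose $P_E(w)\neq\emptyset$. By (9), there are $v\in t\overline B_X$ and $z\in K$ with

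$$G(w+v+t(z,\varepsilon))\le0.$$

We claim that this inequality can be made strict. Let $v_j\in V$ be the $j$th component of $v$.

If $v_j=0$, the $j$th term of $f$ is $2^{-j}g(tz_j)>0$, and another choice of $z_j$ decreases it.

If $v_j\ne0$, replace $v_j$ by $0$. We can then increase the last coordinate of $v$ by some $r>0$ while keeping $|v|\le t$. The former $j$th term of $f$ was nonnegative, and we can choose $z_j$ so that the new one is less than $r$. Again $G$ decreases strictly.

Thus the closed $\|\cdot\|$-ball with center $w$ and radius $t$ meets the interior of $E$. This implies $d_E(w)<t$, a contradiction. ■

In finite dimensions, $d_E$ decreases at unit speed along the segment joining a point to any of its best approximations. In our example even arbitrarily short segments of this kind may be missing.

COROLLARY 11. *Consider the example of Theorem 9 with $S=\emptyset$. The function $d_E$ is a $C^{1,1}_{\rm loc}$ solution of $\|u'\|_*=1$ on $U\setminus E$. Yet for $t\in\,]0,1/2]$ and every $w\ne t\bar w$,*

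$$d_E(w)>d_E(t\bar w)-\|w-t\bar w\|.$$

*Proof.* The first assertion is part of Proposition 8. Suppose that $r:=\|w-t\bar w\|>0$ and $d_E(w)=t-r$. Since $E\subset W\times\mathbb R_+$, the last coordinate of $w$ is at least $-(1+\varepsilon)(t-r)$. By Lemma 7,

$$w=(rz,-(1+\varepsilon)(t-r))\qquad\text{for some }z\in K.$$

In particular $w\in U$. By (11), there are vectors $(y_k,s_k)$ of Hilbert norm at most $t-r$ such that

$$\limsup_k\big(g(rz+y_k)+(t-r-s_k)\big)\le0.$$

Both summands are nonnegative. Hence $s_k\to t-r$, so $y_k\to0$ and $g(rz)=0$. This contradicts Theorem 6(c). ■

REMARKS. (i) These examples do not contradict [17, Thm. 30], which allows a change of norm. They show that its existence assertion does not hold for every equivalent norm. They also show that the Kadec–Klee property cannot be removed from Lemma 2(a), even for points arbitrarily close to a point around which $E$ is 2-paraconvex.

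(ii) One cannot take $U=\ell_2$ in Theorem 10. Otherwise, by Lemma 2(b), $d_E$ would have a Fréchet derivative of norm one everywhere outside $E$. When the dual norm is strictly convex, as it is here, this forces $E$ to be convex by a theorem of Vlasov [20]. Best approximations would then exist.

(iii) Our unit balls contain the face $K\times\{1+\varepsilon\}$, and paraconvexity of $d_E$ is established only on $U$. We do not know whether the norm can be made strictly convex, whether $E$ can be made paraconvex around each of its points, or whether the points of $U$ without a best approximation can fill an open set.
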